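\documentclass{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\pc}{\mathrm{PC}}
\newcommand{\ulb}{u\mathrm{LB}}
\newcommand{\uub}{u\mathrm{UB}}
\newcommand{\olb}{o\mathrm{LB}}
\newcommand{\oub}{o\mathrm{UB}}
\newcommand{\Di}{\Delta^{\mathrm{ind}}}
\newcommand{\Ds}{\Delta^{\mathrm{sw}}}
\newcommand{\E}{\mathrm{E}}

\title{Identifying Causes of Effects with Unlimited Mediators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Suppose an exposure acts on an outcome through a chain of complete mediators, and that further mediators can always be found between those already known. Each discovery can narrow the bounds on the probability of causation, $\pc$. We ask whether the bounds close in the limit. For non-degenerate homogeneous chains they are known not to. We show that this behaviour is exceptional. For binary variables the bounds close exactly when two measures, recording where a signal appears spontaneously and where it is lost, are mutually singular. If each new mediator is drawn uniformly from those possible, this happens with probability one, and we find the rate. If mediators may have any finite number of values then, on any causal diagram and with arbitrary hidden confounding, interventional distributions generically determine all counterfactuals. Unlimited mediation thus reverses the conclusion of the causal hierarchy theorem. No cross-world independence is needed: a single experiment on one case recovers all of its potential outcomes, with probability as near to one as we please. We also find, for any finite outcome, exactly which values of $\pc$ unconfounded mediation can identify.
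\end{abstract}

\section{Introduction}

The more we know about how a treatment works, the more we can hope to say about whether it worked in a given case.

For instance, suppose a rumour passes through ten relays, each of which may drop it or may invent it afresh. We plant the rumour, and hear it repeated after every relay. Did it reach the end because of us? If each relay drops with probability .05 and invents with probability .05, the probability that we were the cause could be anywhere in $[.58,1]$. Now suppose that five relays drop with probability .099 and invent with probability .001, while the other five do the reverse. The average effect of every relay is as before, but the interval becomes $[.590,.597]$. Which of these situations should we expect when a process is examined in ever finer detail?

The question concerns ``causes of effects''. Experiments on a treatment generally leave the probability of causation in an interval (Robins and Greenland 1989; Tian and Pearl 2000), which knowledge of a mediator can shorten (Dawid, Murtas and Musio 2016). Advocates of process tracing have hoped that, with enough intermediate links in view, the remaining doubt would disappear (see Mahoney 2012).

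Dawid, Humphreys and Musio (2019), henceforth DHM, tested this hope for binary chains. They obtained sharp bounds for chains of any length. These reduce to a point only when every link is degenerate, having a transition of probability one. They then let the number of identical links tend to infinity, and found that a non-degenerate interval stays open. Later work gives bounds for finite systems with richer variables (Haugh and Singal 2023; Zhou and Sun 2026; Demuru, Musio and Dawid 2026). The picture agrees with the causal hierarchy theorem, by which experiments almost never determine counterfactuals (Ibeling and Icard 2021; Bareinboim et al.\ 2022).

We here study unlimited refinement without homogeneity, and reach the opposite conclusion. What keeps the bounds open is that two different inputs to the same link both have random outputs. Homogeneous refinement preserves this coincidence at every scale, but typical refinement destroys it. We prove this for two meanings of ``typical''. If binary mediators are discovered at random, the bounds close almost surely, although no link ever becomes degenerate. And in the topological sense used for the hierarchy theorem, a generic infinitely refined structural model has all its counterfactuals identified. In these cases more is true: the potential outcomes of a single individual can be read off, with vanishing error, from one experiment.

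There are limits to this optimism. We assume throughout that mediation is complete for each individual, which data cannot verify. Processes with smooth positive transition rates are among the exceptions. Also, to identify the probability of causation is not to identify it at 1. If a treatment raises the recovery rate from one third to two thirds, positive evidence along a randomly refined chain yields a single number, but that number lies between $1/2$ and $2/3$.

\subsection{Plan of paper}

Section~\ref{sec:prelim} fixes notation and recalls the binary bounds. In \S\ref{sec:med} we give necessary and sufficient conditions for identification. Section~\ref{sec:imp} contains our main results, Theorems~\ref{thm:random} and~\ref{thm:generic}, which show that identification is typical. It also determines the values that can be identified. We compare with other work in \S\ref{sec:comp} and conclude in \S\ref{sec:conc}. Three appendices contain the remaining proofs.

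\section{Preliminaries}\label{sec:prelim}

All variables take finitely many values. A \emph{chain} is a sequence $X=M_0,M_1,\dots,M_n=Y$ with known transition matrices
\[
P_i(a,b)=\Pr(M_i=b\mid M_{i-1}\leftarrow a),
\]
where $\leftarrow$ denotes intervention. We call the step from $M_{i-1}$ to $M_i$ \emph{link} $i$, and write $P=P_1\cdots P_n$.

A \emph{process} has a variable for every dyadic rational in $[0,1]$, with $X$ at $0$ and $Y$ at $1$, and stochastic matrices satisfying $P(r,s)P(s,t)=P(r,t)$ for $r<s<t$. Its chain at \emph{depth} $m$ uses the multiples of $2^{-m}$, and so has $n=2^m$ links. Any order of discovering mediators fits this scheme, since a link can be split trivially by inserting a copy of one of its ends.

\subsection{Potential outcomes and causes of effects}

The \emph{response function} $F_i$ of a case sends $a$ to the value that $M_i$ would take under $M_{i-1}\leftarrow a$. As in DHM, complete mediation means that the same $F_i$ applies whatever happens to earlier variables. The potential outcomes are then $Y_x=F(x)$, where $F=F_n\circ\dots\circ F_1$.

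A \emph{model} for a chain is a joint law for $F_1,\dots,F_n$ with $\Pr(F_i(a)=b)=P_i(a,b)$. We take $X$ independent of these functions. There are two standard ways to say that the links are unconfounded.
\begin{description}
\item[Independent models.] The functions $F_1,\dots,F_n$ are mutually independent. This is the assumption of DHM. It includes untestable cross-world independences.
\item[Single-world models.] For each choice of inputs $a_1,\dots,a_n$, the variables $F_1(a_1),\dots,F_n(a_n)$ are mutually independent (Richardson and Robins 2013). This is weaker.
\end{description}
The \emph{reference model}, in which all the variables $F_i(a)$ are mutually independent, belongs to both classes.

Let $\Di\le\Ds$ be the diameters, in total variation, of the sets of laws of $F$ that these classes allow. For a process, a subscript $m$ indicates depth. Composing adjacent response functions turns a model at depth $m+1$ into one of the same class at depth $m$. (For single-world models, sum over the values of the removed mediators: each term involves one input per link.) So both diameters are non-increasing in $m$. We call a process \emph{identifying} if $\Di_m\to0$.

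An \emph{experiment} is one pass along the chain for one case. Each link receives one input, either its natural one or one we choose, perhaps in the light of earlier readings, and we may read its output. In a single-world model the law of the readings is determined by the matrices, since each possible record involves one input per link.

\subsection{Special case}\label{sec:binary}

For binary variables write
\[
P=\begin{pmatrix}1-u&u\\ v&1-v\end{pmatrix},\qquad \tau=\det P=1-u-v,
\]
and define $u_i,v_i,\tau_i$ likewise for link $i$. Thus $u_i$ is the chance that a signal appears spontaneously, $v_i$ the chance that it is lost, and $\tau_i$ the average causal effect. We assume $u,v,\tau>0$, and label the mediators so that each $\tau_i>0$. For two links,
\begin{equation}\label{eq:compose}
u=u_1\tau_2+u_2,\qquad v=v_1\tau_2+v_2,\qquad \tau=\tau_1\tau_2 .
\end{equation}

For a case with $X=Y=1$, the probability of causation $\pc$ is the probability that $Y_0=0$, given the evidence. Put $\omega_i=\min(u_i,v_i)$. DHM (\S3) show that, over independent models, the sharp bounds with mediators unobserved are
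\begin{equation}\label{eq:u}
\ulb=\frac{\tau}{1-v},\qquad \uub=\frac{\tau+\prod_i(\tau_i+2\omega_i)}{2(1-v)},
\end{equation}
while with every mediator observed at 1 they are
\begin{equation}\label{eq:o}
\olb=\prod_i\frac{\tau_i}{1-v_i},\qquad \oub=\prod_i\frac{\tau_i+\omega_i}{1-v_i}.
\end{equation}

\section{Identification from mediation}\label{sec:med}

We return to general state spaces. Let $g_i(a)$ be a most probable output of link $i$ for input $a$, and let $r_i(a)=1-P_i(a,g_i(a))$ measure the randomness of that row. Choose an \emph{active input} $a_i$ maximising $r_i$. The \emph{overlaps} of the link and of the chain are
\[
\omega_i=\sum_{a\ne a_i}r_i(a),\qquad \Omega=\sum_{i=1}^n\omega_i .
\]
For a binary link with $\tau_i>0$ this agrees with \S\ref{sec:binary}.

The \emph{sweep} is the experiment that, for $i=1,\dots,n$ in turn, sets $M_{i-1}\leftarrow a_i$ and reads $M_i$. It reveals each $F_i(a_i)$. We estimate $F_i$ by putting $\widehat F_i(a_i)=F_i(a_i)$, and $\widehat F_i(a)=g_i(a)$ for $a\neq a_i$.

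\begin{lemma}\label{lem:sweep}
In every model, confounded or not, $\Pr(\widehat F_i\ne F_i\text{ for some }i)\le\Omega$. Consequently $\Ds\le2\Omega$.
\end{lemma}
\begin{proof}
The imputed value $g_i(a)$ is wrong with probability $r_i(a)$, and we add these probabilities. The law of $(\widehat F_1,\dots,\widehat F_n)$ is the same in all single-world models, and each such model is within $\Omega$ of it.
\end{proof}

The next result shows that this simple route to identification is the only one.

\begin{theorem}\label{thm:criterion}
Suppose every variable has $k\geq2$ values and $D=|\det P|>0$. Then, whatever the length of the chain,
\begin{equation}\label{eq:twosided}
\frac{D^2}{k!\,k^2}\,\Omega\;\le\;\Di\;\le\;\Ds\;\le\;2\Omega .
\end{equation}
For a process of this kind the following are equivalent.
\begin{enumerate}
\item[(i)] It is identifying.
\item[(ii)] $\Ds_m\to0$.
\item[(iii)] $\Omega_m\to0$.
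\item[(iv)] For each $\epsilon>0$ there is an experiment, at some depth, from whose readings $F$ can be computed with error probability below $\epsilon$ in every model.
\end{enumerate}
\end{theorem}

\begin{proof}
For \eqref{eq:twosided} only the first inequality remains. Let $Q_i(f)=\prod_aP_i(a,f(a))$ be the reference law of $F_i$, and $\xi_i$ the probability it gives to the bijections. Expanding the determinant shows that $\xi_i\ge|\det P_i|\ge D$. Hence some bijection $\sigma$ has $Q_i(\sigma)\ge D/k!$.

Let $a,b$ be the two inputs with the largest $r_i$. Each has $r_i\ge\omega_i/k$. Since $1-P_i(a,\sigma(a))\ge r_i(a)$, there is $a'\ne\sigma(a)$ with $P_i(a,a')\ge\omega_i/k^2$. Choose $b'\ne\sigma(b)$ likewise. Form $\sigma^a$ from $\sigma$ by redirecting $a$ to $a'$, form $\sigma^b$ by redirecting $b$ to $b'$, and form $\sigma^{ab}$ by doing both. Neither $\sigma^a$ nor $\sigma^b$ is a bijection, and each has $Q_i$-probability at least
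\[
t_i=\frac{D\,\omega_i}{k!\,k^2}.
\]
Remove mass $t_i$ from each of them, and add mass $t_i$ to each of $\sigma$ and $\sigma^{ab}$. The law of every $F_i(c)$ is unchanged, while the probability of a bijection rises by at least $t_i$.

Do this independently at every link. Since $F$ is a bijection exactly when every $F_i$ is, its chance of being one rises by at least
\[
\prod_i(\xi_i+t_i)-\prod_i\xi_i\;\ge\;\sum_it_i\prod_{j\ne i}\xi_j\;\ge\;D\sum_it_i .
\]
This proves \eqref{eq:twosided}, and so the equivalence of (i)--(iii). By Lemma~\ref{lem:sweep}, (iii) implies (iv). Finally (iv) implies (ii), since the readings have the same law in all single-world models.
\end{proof}

When $\Omega_m\to0$, Lemma~\ref{lem:sweep} identifies the joint law of all the response functions at any fixed depth. It therefore identifies $\pc$ given any finite evidence of positive probability. The value is the limit of those given by the reference models.

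\subsection{Arbitrary state spaces}

Without the conditions of Theorem~\ref{thm:criterion}, overlap can be harmless. It may involve inputs that are never reached, or details that are erased before $Y$. The equivalence of identification and observation still holds, with universal constants, if we ask about the whole counterfactual \emph{history} $H=(F_i\circ\dots\circ F_1)_{i\le n}$.

The \emph{adaptive sweep} reconstructs $H$ link by link. At link $i$ it considers only those inputs that are reached, from some value of $X$, in its reconstruction so far. It probes one with the largest $r_i$ (breaking ties by a fixed rule), and imputes $g_i$ for the others. Let $\varepsilon$ be the probability that it gets $H$ wrong in the reference model. This depends only on the matrices. Let $\Di_H$ and $\Ds_H$ be the diameters for the law of $H$.

\begin{theorem}\label{thm:history}
For every chain, $\varepsilon/5\le\Di_H\le\Ds_H\le7\varepsilon$. In every single-world model the adaptive sweep errs with probability at most $7\varepsilon/2$.
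\end{theorem}
\begin{proof} See Appendix~\ref{app:history}. \end{proof}

\subsection{Special cases}

Binary processes can be described completely. Let $T(t)=\det P(t,1)$ be the average effect on $Y$ of the variable at $t$, with $T(1)=1$. For a link $I=[s,t]$ define
\begin{equation}\label{eq:measures}
\alpha(I)=u_I\,T(t),\qquad \beta(I)=v_I\,T(t).
\end{equation}
By \eqref{eq:compose}, both are additive when a link is split. We regard dyadic intervals as sets of binary expansions, so that the two halves of an interval are disjoint. Then $\alpha$ and $\beta$ extend uniquely to measures, of total masses $u$ and $v$. Since $T(s)=\tau_IT(t)$, we have $T(t)-T(s)=\alpha(I)+\beta(I)$, whence
\[
T(t)=\tau+(\alpha+\beta)[0,t].
\]
Conversely, any two measures with these masses define $T$ by this equation, and then matrices satisfying \eqref{eq:compose} by \eqref{eq:measures}. So a binary process is just a pair of measures. The first records where the signal appears spontaneously, and the second where it is lost.

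\begin{theorem}\label{thm:binary}
A binary process is identifying if and only if $\alpha$ and $\beta$ are mutually singular. In that case both intervals \eqref{eq:u} and \eqref{eq:o} have widths tending to $0$; otherwise neither does. If $\alpha$ and $\beta$ have no atoms then, with $\theta=\int d(\alpha\wedge\beta)/T$,
\begin{equation}\label{eq:limits}
\olb_m\to\exp\left(-\int\frac{d\alpha}{T}\right),\qquad
\frac{\oub_m}{\olb_m}\to e^{\theta},\qquad
\frac{\uub_m}{\ulb}\to\frac{1+e^{2\theta}}2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $K_m=\sum_I\min\{\alpha(I),\beta(I)\}$, summed over the links at depth $m$. Let $W_m$ be the width of either interval. Then
\begin{equation}\label{eq:width}
K_m\le\Omega_m\le K_m/\tau,\qquad \tau\,\Omega_m\le W_m\le\Omega_m/\tau .
\end{equation}
The first pair holds because $\tau\le T\le1$. For the second, take $c=1$ or $2$. Since $\tau_i+c\omega_i\le1$, telescoping places $\prod(\tau_i+c\omega_i)-\tau$ between $c\tau\Omega_m$ and $c\Omega_m$. Also $1-v$ and $\prod(1-v_i)$ both lie in $[\tau,1]$.

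Put $\gamma=\alpha+\beta$ and $f=d\alpha/d\gamma$, and let $f_m=\alpha(I)/\gamma(I)$ on each link $I$ of depth $m$. By martingale convergence $f_m\to f$ almost everywhere for $\gamma$. So $K_m=\int\min(f_m,1-f_m)\,d\gamma$ decreases to the total mass of $\alpha\wedge\beta$, which vanishes exactly when the measures are singular. The first two claims now follow from \eqref{eq:width} and Theorem~\ref{thm:criterion}.

For $I=[s,t]$ we have
\[
\frac{1-v_I}{\tau_I}=1+\frac{\alpha(I)}{T(s)},\qquad \frac{\omega_I}{\tau_I}=\frac{\min\{\alpha(I),\beta(I)\}}{T(s)} .
\]
Without atoms, $T$ is continuous and $\max_I\gamma(I)\to0$. Taking logarithms of the products in \eqref{eq:u} and \eqref{eq:o}, and using bounded convergence, gives \eqref{eq:limits}.
\end{proof}

In a homogeneous process $\alpha$ and $\beta$ are proportional, and \eqref{eq:limits} returns the limits found by DHM, such as $\olb_m\to\tau^{u/(u+v)}$. The common mass of the two measures is then $\min(u,v)$, the largest possible. By this measure, homogeneous processes are as far from identifying as a process can be.

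A similar criterion applies to the multi-state models of event history analysis.

\begin{cor}\label{cor:hazard}
Consider a $k$-state Markov process on $[0,1]$ with finite continuous cumulative transition hazards $\Lambda_{ab}$. It is identifying if and only if the exit hazards $\Lambda_a=\sum_{b\ne a}\Lambda_{ab}$, regarded as measures, are pairwise singular.
\end{cor}
\begin{proof}
Put $\gamma=\sum_a\Lambda_a$. The transition matrices are product integrals of the hazards (Gill and Johansen 1990), so $\det P=\exp(-\gamma[0,1])>0$ and, on short links, $r_I(a)=\Lambda_a(I)+O(\gamma(I)^2)$. By martingale convergence, $\Omega_m\to\int(1-\max_a d\Lambda_a/d\gamma)\,d\gamma$. Now apply Theorem~\ref{thm:criterion}.
\end{proof}

\section{Implications}\label{sec:imp}

Singularity may look like a demanding condition. We now show that, under unlimited refinement, it is the usual one.

\subsection{Randomly discovered mediators}\label{sec:random}

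A new binary mediator in a link $I$ is specified by the shares $U_I$ of $\alpha(I)$ and $V_I$ of $\beta(I)$ that fall before it. Any $(U_I,V_I)\in[0,1]^2$ is possible. The second of the two new links has parameters $(1-U_I)u_I$ and $(1-V_I)v_I$. So choosing its matrix uniformly, from all those consistent with what is already known, amounts to choosing $(U_I,V_I)$ uniformly on the square. Doing this independently for all links is \emph{uniform discovery}. It is the construction of Dubins and Freedman (1967), who used it to produce singular distribution functions.

\begin{theorem}\label{thm:random}
Fix a binary $P$ with $u,v,\tau>0$.
\begin{enumerate}
\item[(i)] Under uniform discovery, with probability one, the intervals \eqref{eq:u} and \eqref{eq:o} have positive width at every depth, and yet the process is identifying. With $n=2^m$ links their expected widths are of exact order
\[
n^{-\kappa}(\log n)^{-1/2},\qquad \kappa=\log_2(9/8)\approx0.17 .
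\]
\item[(ii)] The process is identifying with probability one under any random rule for which each link $I$ of depth $m$ has
$\E\{(U_I-V_I)^2\mid\text{chain at depth }m\}\ge\eta_m$, for constants $\eta_m\geq0$ with $\sum_m\eta_m=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (ii) we use the affinity method of Kakutani (1948). Let $L_m=\sum_I\sqrt{\alpha(I)\beta(I)}\ge K_m$. Splitting a link multiplies its term by $\sqrt{UV}+\sqrt{(1-U)(1-V)}$. With $U=\sin^2x$ and $V=\sin^2y$, for $x,y\in[0,\pi/2]$, this factor is $\cos(x-y)$, while $|U-V|\le|\sin(x-y)|$. So the factor is at most $1-(U-V)^2/2$, and
\[
\E K_m\le\E L_m\le\sqrt{uv}\,\prod_{j<m}(1-\eta_j/2)\to0 .
\]
As $K_m$ is non-increasing, it tends to 0 almost surely, and Theorem~\ref{thm:binary} applies.

Uniform discovery has $\eta_m=1/6$. Almost surely all its shares lie in $(0,1)$, so that every $\Omega_m>0$. The rate is obtained in Appendix~\ref{app:typical}.
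\end{proof}

In particular, if the pairs $(U_I,V_I)$ are independent with any common law, the bounds close almost surely unless that law has $U=V$.

In an identifying binary process the conclusions are simple. A link reverses its input with probability at most $\omega_i$, so in the limit the exposure never prevents the outcome. With mediators unobserved, $\pc$ is the excess fraction $\tau/(1-v)$. If a mediator is seen at 0, $\pc=0$. If all are seen at 1, $\pc=\lim\olb_m$, which by Table~2 of DHM lies in $[\tau/(1-v),\,1-u]$.

\subsection{Generic processes}\label{sec:generic}

We next dispense with a probability law for the discoveries, and with the restriction to unconfounded binary chains. Consider the following spaces.
\begin{enumerate}
\item[(a)] The binary processes with a given $P$, as in \S\ref{sec:binary}.
\item[(b)] All processes with a given $P$, of any dimensions, whose mediators may have any finite numbers of values.
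\item[(c)] The \emph{refined structural models} on a given finite directed acyclic graph with given finite state spaces. Here the structural equation of each variable is a random function from the configurations of its parents to its own values. At depth $m$ it is factorised, through its own finite-valued mediators, into $2^m$ response functions. Each of these is the composition of the two that replace it at depth $m+1$. The joint law of all the functions, within and across equations, is unrestricted, so any hidden confounding is allowed.
\item[(d)] The \emph{experimental descriptions} of the models in (c), each consisting of all interventional distributions at all depths.
\end{enumerate}
In each space a sequence converges if, at every fixed depth, the state spaces eventually agree and the probabilities converge. Each space is an inverse limit of countable disjoint unions of compact metric spaces, and so is completely metrisable. A property is \emph{generic} if it holds on a dense $G_\delta$ set. Its exceptions are then meagre.

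\begin{lemma}\label{lem:serial}
Any link can be replaced by finitely many links of zero overlap, without changing the composite response function. If this is done throughout a chain, every single-world model of the new chain induces the reference model of the old one.
\end{lemma}
\begin{proof}
Let the link have response function $G$ and inputs $c_1,\dots,c_k$, regarded as distinct from its outputs. The $j$th new link sends $c_j$ to $G(c_j)$. It leaves unchanged the waiting inputs $c_{j+1},\dots,c_k$ and any output already produced. Only one of its rows is random. The variables $G(c_j)$ now belong to different links, so a single-world model makes them all independent.
\end{proof}

\begin{theorem}\label{thm:generic}
The following property is generic in each of the spaces (a)--(d). For every depth $\ell$ and every $\epsilon>0$ there is a single intervention, fixing finitely many mediators, whose outcome in one case determines all of that case's response functions at depth $\ell$, with error probability below $\epsilon$.

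Consequently a generic process in (a) or (b) is identifying. Generically in (c), and in (d), the interventional distributions determine all counterfactual distributions.
\end{theorem}

\begin{proof}
Modify the sweep so that it probes only the even links, imputing $g_i$ for all inputs of the odd ones. It then fixes $M_1,M_3,\dots,M_{n-1}$ and reads $M_2,M_4,\dots,M_n$. This is an ordinary intervention. In (c) and (d) it can be applied to all equations at once, since it fixes no original variable. As in Lemma~\ref{lem:sweep}, in every model it errs with probability at most
\[
\Omega^+=\Omega+\sum_{i\text{ odd}}\max_a r_i(a),
\]
where in (c) and (d) we also sum over equations. Now $\Omega_m^+$ is a continuous function of the one-step interventional probabilities at depth $m$. So
\[
\mathcal G=\bigcap_{j\ge1}\ \bigcup_{m\ge j}\{\Omega^+_m<1/j\}
\]
is a $G_\delta$ set. Its members have the stated property, because response functions at depth $\ell$ are compositions of those at any depth $m\ge\ell$.

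To see that $\mathcal G$ is dense in (a)--(c), keep any given element up to any given depth, and continue it as follows. In (b) and (c), replace every link as in Lemma~\ref{lem:serial}. This preserves the products of matrices in (b), and the joint law of the old response functions in (c). In (a), split every link with $(U,V)=(1,0)$, which gives two binary links of zero overlap. Next insert identity links, so that each old link becomes a block of the same length $2^d$, with all its non-identity links in even positions. At every later depth, split each link into an identity followed by the link itself. Then $\Omega_m^+=0$ for all large $m$, so the continuation lies in $\mathcal G$.

The map from (c) to (d) is continuous and onto, and preserves each $\Omega_m^+$. So $\mathcal G$ is dense in (d) too.

Finally, the intervention and the rule for decoding its outcome depend only on the one-step probabilities. Take two models in (c) with the same experimental description, lying in $\mathcal G$. They give the decoded functions the same law. Their laws at depth $\ell$ are thus within $2\epsilon$ for every $\epsilon$, and so are equal. Every counterfactual involving finitely many variables is a function of the response functions at some depth. In (a) and (b), Lemma~\ref{lem:sweep} gives $\liminf\Ds_m=0$, and $\Ds_m$ is non-increasing.
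\end{proof}

Beyond the binary case, it matters that a mediator may have more values than the variables it connects.

\begin{prop}\label{prop:cap}
Fix $k\ge3$. In the space of all processes with $k$ values for every variable and $\det P\ne0$, those that are not identifying contain a dense open set.
\end{prop}
\begin{proof} See Appendix~\ref{app:typical}. \end{proof}

\subsection{Largest and smallest identifiable values}

We now ask which answers an unconfounded process can give. Let $X$ be binary and $Y$ any finite outcome, and let $\mu$ and $\nu$ be the laws of $Y_0$ and $Y_1$. Following Demuru, Musio and Dawid (2026), for disjoint sets $A,B$ of outcomes with $\nu(B)>0$ write $\pc(A,B)=\Pr(Y_0\in A\mid Y_1\in B)$. Put
\[
d(y,z)=\max\{0,\ \mu(y)\nu(z)-\mu(z)\nu(y)\}.
\]

\begin{theorem}\label{thm:range}
The reference model of every chain, and hence the limiting law of every identifying process, satisfies
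\begin{equation}\label{eq:range}
d(y,z)\le\Pr(Y_0=y,Y_1=z)\le\mu(y)\nu(z)\qquad(y\ne z).
\end{equation}
For each $\lambda\in[0,1]$ some finite chain with $\Omega=0$ identifies all these probabilities at $\lambda\,d(y,z)+(1-\lambda)\mu(y)\nu(z)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:range}. \end{proof}

The bounds from any chain contain its reference value. So the values at which $\pc(A,B)$ can be identified, by finite or unlimited mediation, are exactly those in
\[
\left[\ \frac1{\nu(B)}\sum_{y\in A,\,z\in B}d(y,z),\ \ \mu(A)\ \right].
\]
The left end is the smallest upper bound that any chain can give, and the right end is the largest lower bound. For binary $Y$ the interval is $[\tau/(1-v),\,1-u]$. DHM reach its right end by observing a binary mediator. With richer mediators no observation on the case is needed.

\subsection{Implications for data gathering}

A new binary mediator reduces the common mass $K_m$ exactly when $u_i-v_i$ has strictly opposite signs in the two links that it creates. Researchers should therefore look for variables that separate a stage where the signal tends to be lost from one where it tends to arise unprompted.

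Progress can be checked at a finite stage, since $\Omega$ is a continuous function of probabilities that experiments estimate. In the second rumour example $\Omega=.01$. If we feed the rumour to each relay that tends to drop it, and withhold it from each that tends to invent it, one run tells us both potential outcomes with probability at least .99.

\section{Comparisons with other results}\label{sec:comp}

\paragraph{The causal hierarchy}
Ibeling and Icard (2021, Theorem~3) prove that the experimental descriptions which determine counterfactuals form a meagre set. Bareinboim et al.\ (2022) give a measure-theoretic version. In Theorem~\ref{thm:generic} it is the complement that is meagre. There is no contradiction. In those results no diagram is assumed known, and each variable has finitely many predecessors. We assume complete mediation, and order the mediators densely. The first assumption alone would not suffice: by Theorem~\ref{thm:criterion}, a finite chain of positive non-singular matrices never identifies the law of $F$. Case (a) of Theorem~\ref{thm:generic} is a relative of the fact that most monotone functions are singular (Zamfirescu 1981).

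\paragraph{Monotonicity and rank preservation}
Identification is often obtained by assuming that the exposure never prevents the outcome (Tian and Pearl 2000). DHM note that a particular degenerate decomposition would justify this. By Theorem~\ref{thm:random}, almost every binary process does.

Rank preservation fares differently. Take $\mu=(1/2,1/3,1/6)$ and $\nu=(1/6,1/3,1/2)$ on three ordered outcomes. If ranks are preserved, exposure moves no one from the lowest outcome to the highest. But by \eqref{eq:range} every identifying process moves at least $2/9$ of the population in this way. A generic unconfounded process therefore refutes rank preservation here, at some finite depth.

\paragraph{Independent responses}
Galhotra and Halpern (2024) obtain unique counterfactual probabilities by postulating what we call the reference model. We obtain limits of reference models without that postulate. The limit need not be the reference model for the original variables: for binary processes it gives $\pc=\tau/(1-v)$, where the postulate applied to $X$ and $Y$ alone gives $1-u$.

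\paragraph{Observing counterfactuals}
Robins and Richardson (2010) use deterministic intermediate variables to turn a cross-world quantity into the result of an experiment. Raghavan and Bareinboim (2025) characterise the counterfactual distributions that a given diagram and set of actions allow one to sample. The sweep is in the same spirit. What is added here is that the near-determinism it needs arises of itself under refinement, and that, by Theorems~\ref{thm:criterion} and~\ref{thm:history}, identification requires it.

\section{Conclusion}\label{sec:conc}

We end with some lessons for the use of mediators in causal attribution.
\begin{enumerate}
\item Unlimited knowledge of a mediation process typically identifies the probability of causation. This holds almost surely for randomly discovered binary mediators, and generically for mediators of unrestricted finite size.
\item Whether a given field presents such processes is an empirical matter. If transition rates are smooth and positive, Corollary~\ref{cor:hazard} shows that no amount of refinement is enough. Even under uniform discovery the convergence is slow.
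\item When counterfactual histories are identified, they can also be observed case by case, with vanishing error. Cross-world independence plays no part in this. Complete mediation at the individual level remains essential.
\item Unconfounded mediation can identify only the values allowed by Theorem~\ref{thm:range}. It can remove our uncertainty about the probability of causation while leaving that probability well short of 1.
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:history}}\label{app:history}

\subsection{Upper bound}

Let $w_i$ be the sum of $r_i(a)$ over the inputs for which the adaptive sweep imputes a response at link $i$. Let $E_i$ be the event that one of these imputations is wrong. The sweep errs exactly when some $E_i$ occurs. Put $w=\E\min(1,\sum_iw_i)$. Each $w_i$ is determined by the readings before link $i$, so $w$ is the same in all single-world models.

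In such a model any $F_i(a)$ is independent of the earlier readings, so $\Pr(E_i\mid\text{earlier readings})\le w_i$. Let $N$ be the first $i$ with $w_1+\dots+w_i>1$, or $n+1$ if there is none. The event $\{i<N\}$ is determined by the readings before link $i$. Hence the error probability is at most
\[
\Pr(N\le n)+\E\sum_{i<N}w_i\le2w .
\]
In the reference model, given all the readings, the unprobed responses are independent and keep their original laws. So
\[
\varepsilon\ge\E\left(1-e^{-\sum_iw_i}\right)\ge(1-e^{-1})\,w,
\]
which gives $2w\le7\varepsilon/2$. The reconstructed history has the same law in all single-world models, whence $\Ds_H\le7\varepsilon$.

\subsection{Lower bound}

For each link $i$ and input $a$ choose a set $B_i(a)$ of outputs whose probability $s_i(a)$ lies in $[r_i(a)/2,\,1/2]$. To find one, add the outputs one at a time to the lighter of two piles. The final weights differ by at most $1-r_i(a)$, so the lighter pile serves.

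Let $Q$ be the reference model. Let $Q'$ be an independent model in which $F_i(a)\in B_i(a)$ exactly when $Z_i\le s_i(a)$, with a single uniform variable $Z_i$ for each link.

Let $A_i$ be the set of inputs to link $i$ that occur in the true history, and let $b$ maximise $s_i$ over $A_i$. Define two events, both determined by $H$:
\begin{itemize}
\item $C_i$: $F_i(b)\notin B_i(b)$, but $F_i(a)\in B_i(a)$ for some other $a\in A_i$.
\item $E_i'$: $F_i(a)\ne g_i(a)$ for some $a\in A_i$ other than the one the sweep would probe from $A_i$.
\end{itemize}
Then $Q'(C_i)=0$. Also $\varepsilon=Q(\bigcup_iE_i')$, since the sweep follows the true history until its first error. Under $Q$, given the history before link $i$, and with products over $A_i\setminus\{b\}$,
\[
Q(C_i\mid\cdot)\ge\tfrac12\Big\{1-\prod\big(1-\tfrac12r_i(a)\big)\Big\}
\ge\tfrac14\Big\{1-\prod\big(1-r_i(a)\big)\Big\}\ge\tfrac14\,Q(E_i'\mid\cdot).
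\]
The second inequality holds because thinning independent events by fair coins at most halves the probability of their union. The third holds because $E_i'$ omits an input with the largest $r_i$.

Let $R_i$ be the event that no $C_j$ or $E'_j$ occurs with $j<i$. Then
\[
\varepsilon\le\sum_i\{Q(R_i\cap C_i)+Q(R_i\cap E_i')\}\le5\sum_iQ(R_i\cap C_i)\le5\,Q\Big(\bigcup_iC_i\Big)\le5\Di_H ,
\]
as required.

\section{Proofs for \S\S\ref{sec:random} and~\ref{sec:generic}}\label{app:typical}

\begin{proof}[Proof of the rate in Theorem~\ref{thm:random}]
By \eqref{eq:width} it is enough to find the order of $\E K_m$. For each of the $2^m$ links, $(\alpha(I),\beta(I))$ is distributed as $(u\prod_{j\le m}U_j,\ v\prod_{j\le m}V_j)$, with all factors independent and uniform. Use
\[
\min(x,y)=\sqrt{xy}\,e^{-|\log(x/y)|/2}.
\]
We have $\E\sqrt U=2/3$, and weighting by $\sqrt U$ makes $-\log U$ exponential with rate $3/2$. So
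\[
\E K_m=\sqrt{uv}\,(8/9)^m\,\E\,e^{-|S_m+\log(u/v)|/2},
\]
where $S_m$ is a sum of $m$ independent differences of two such exponentials. These have mean 0, variance $8/9$ and an integrable characteristic function. By the local limit theorem (Feller 1971, \S XV.5), $\sqrt m$ times the density of $S_m$ is uniformly bounded, and tends pointwise to $3/(4\sqrt\pi)$. Since $\int e^{-|x|/2}dx=4$, dominated convergence gives
\[
\E K_m\sim3\sqrt{\frac{uv}{\pi m}}\left(\frac89\right)^m . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cap}]
We use a form of the determinant inequality of Goodman (1970). For a stochastic matrix $R$ let $\Pi(R)=\max_\sigma\prod_aR(a,\sigma(a))$, the maximum being over bijections. Then $\Pi(RR')\ge\Pi(R)\Pi(R')$.

At most one bijection agrees with $g_i$ away from $a_i$, and the others have total reference probability at most $\omega_i$. Hence $\Pi(P_i)\ge|\det P_i|-\omega_i$. If a link with matrix $R$ has been split into links $P_i$ by depth $m$, it follows that
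\[
\Pi(R)\ge\prod_i\max\{0,|\det P_i|-\omega_i\}\ge|\det R|-\Omega_m .
\]
So by Theorem~\ref{thm:criterion} a process is not identifying if some link has $\Pi(R)<|\det R|$. This condition is open.

For density, let $C$ be the permutation matrix of a 3-cycle, and put $J=(1-\delta)\,\mathrm{Id}+\delta C$, with $0<\delta<1/2$. Then
\[
\Pi(J)=(1-\delta)^3<(1-\delta)^3+\delta^3=\det J .
\]
Given the chain at any depth, perturb one link slightly so that its matrix $R$ is positive. For small $\delta$ the matrix $RJ^{-1}$ is stochastic. Split that link into $RJ^{-1}$ and $J$, and make all other splits trivial.
\end{proof}

\section{Proof of Theorem~\ref{thm:range}}\label{app:range}

\subsection{The inequalities}

We use the exchange argument of Karlin and McGregor (1959). In the reference model the paths started from $X=0$ and $X=1$ move independently until they meet, and then stay together. Compare them with two paths that remain independent throughout. For $y\ne z$,
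\begin{equation}\label{eq:km}
\Pr(Y_0=y,Y_1=z)=\mu(y)\nu(z)-S(y,z),
\end{equation}
where $S(y,z)$ is the probability that the independent paths meet, and end at $y$ and $z$ respectively. Exchanging their continuations after the first meeting shows that $S(y,z)=S(z,y)$. Therefore
\[
0\le S(y,z)\le\min\{\mu(y)\nu(z),\ \mu(z)\nu(y)\},
\]
which is \eqref{eq:range}.

\subsection{Attainment}

By Lemma~\ref{lem:serial} it is enough to find a chain whose reference law is the one required.

First take $\lambda=1$. The construction is the elimination used to factorise totally positive matrices (Whitney 1952). Discard outcomes with $\mu=\nu=0$, and number the rest $1,2,\dots$ so that $\nu/\mu\in[0,\infty]$ is non-decreasing. The chain has two live states. The \emph{low} state, entered from $X=0$, must produce the law $\mu$. The \emph{high} state, entered from $X=1$, must produce $\nu$. Put $c=\nu(1)/\mu(1)\le1$, and use two links:
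\begin{enumerate}
\item High moves to low with probability $c$.
\item Low moves to outcome 1, and stays there, with probability $\mu(1)$.
\end{enumerate}
Cases still in the low and high states must now produce $\mu(\cdot\mid y>1)$ and $(\nu-c\mu)/(1-c)$ respectively. These laws are carried by the outcomes $2,3,\dots$, and their ratio is again non-decreasing, so we can repeat. Eventually $c=1$ or $\mu(1)=1$. After that round at most one live state can be occupied, and it draws its outcome directly.

Order the states with the outcomes already produced first, then low, then high. Every possible move preserves this order, so $Y_0\le Y_1$. For $y>z$ we thus have $\Pr(Y_0=y,Y_1=z)=0=d(y,z)$, and \eqref{eq:km} gives $S(y,z)=\mu(y)\nu(z)$. By the symmetry of $S$, for $y<z$ the probability is $\mu(y)\nu(z)-\mu(z)\nu(y)=d(y,z)$.

For general $\lambda$, let each value $x$ of $X$ enter this chain with probability $\sqrt\lambda$. Otherwise it waits in a state of its own, and draws from the law of $Y_x$ at the last link. In the reference model both enter with probability $\lambda$. In every other event $Y_0$ and $Y_1$ are independent, with laws $\mu$ and $\nu$. This gives the required mixture.

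\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bareinboim, E., J. D. Correa, D. Ibeling and T. Icard. 2022. ``On Pearl's Hierarchy and the Foundations of Causal Inference.'' In \emph{Probabilistic and Causal Inference: The Works of Judea Pearl}. ACM Books.
\item Dawid, A. P., M. Humphreys and M. Musio. 2019. ``Bounding Causes of Effects with Mediators.'' arXiv:1907.00399. Revised version in \emph{Sociological Methods \& Research} 53 (2024): 28--56.
\item Dawid, A. P., R. Murtas and M. Musio. 2016. ``Bounding the Probability of Causation in Mediation Analysis.'' In \emph{Topics on Methodological and Applied Statistical Inference}. Springer. arXiv:1411.2636.
\item Demuru, G., M. Musio and A. P. Dawid. 2026. ``Bounding the Probability of Causation for General Outcomes, with Covariates and Mediators.'' arXiv:2612.13511.
\item Dubins, L. E. and D. A. Freedman. 1967. ``Random Distribution Functions.'' \emph{Proceedings of the Fifth Berkeley Symposium} 2(1): 183--214.
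\item Feller, W. 1971. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley.
\item Galhotra, S. and J. Y. Halpern. 2024. ``Intervention and Conditioning in Causal Bayesian Networks.'' arXiv:2405.14728.
\item Gill, R. D. and S. Johansen. 1990. ``A Survey of Product-Integration with a View Toward Application in Survival Analysis.'' \emph{Annals of Statistics} 18: 1501--1555.
\item Goodman, G. S. 1970. ``An Intrinsic Time for Non-Stationary Finite Markov Chains.'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 16: 165--180.
\item Haugh, M. and R. Singal. 2023. ``Counterfactual Analysis in Dynamic Latent State Models.'' \emph{International Conference on Machine Learning}. arXiv:2205.13832.
\item Ibeling, D. and T. Icard. 2021. ``A Topological Perspective on Causal Inference.'' \emph{Advances in Neural Information Processing Systems} 34. arXiv:2107.08558.
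\item Kakutani, S. 1948. ``On Equivalence of Infinite Product Measures.'' \emph{Annals of Mathematics} 49: 214--224.
\item Karlin, S. and J. McGregor. 1959. ``Coincidence Probabilities.'' \emph{Pacific Journal of Mathematics} 9: 1141--1164.
\item Mahoney, J. 2012. ``The Logic of Process Tracing Tests in the Social Sciences.'' \emph{Sociological Methods \& Research} 41: 570--597.
\item Raghavan, A. and E. Bareinboim. 2025. ``Counterfactual Realizability.'' \emph{International Conference on Learning Representations}.
\item Richardson, T. S. and J. M. Robins. 2013. ``Single World Intervention Graphs (SWIGs).'' Working Paper 128, Center for Statistics and the Social Sciences, University of Washington.
\item Robins, J. M. and S. Greenland. 1989. ``The Probability of Causation under a Stochastic Model for Individual Risk.'' \emph{Biometrics} 45: 1125--1138.
\item Robins, J. M. and T. S. Richardson. 2010. ``Alternative Graphical Causal Models and the Identification of Direct Effects.'' In \emph{Causality and Psychopathology}. Oxford University Press.
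\item Tian, J. and J. Pearl. 2000. ``Probabilities of Causation: Bounds and Identification.'' \emph{Annals of Mathematics and Artificial Intelligence} 28: 287--313.
\item Whitney, A. M. 1952. ``A Reduction Theorem for Totally Positive Matrices.'' \emph{Journal d'Analyse Math\'ematique} 2: 88--92.
\item Zamfirescu, T. 1981. ``Most Monotone Functions Are Singular.'' \emph{American Mathematical Monthly} 88: 47--49.
\item Zhou, L. and X. Sun. 2026. ``Sharp Bounds for Posterior Causal Attribution Given Complete Factual Records.'' arXiv:2611.11307.
\end{list}

\end{document}
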